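# Optimal Memory via a Parallel Architecture for Streaming $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a stream of $n$ points from an arbitrary metric space. A one-pass algorithm for $k$-center clustering must select $k$ of these points, and it can evaluate distances only between points that it currently holds. Since 2008, the best memory bound for approximation ratio $2+\epsilon$ has been $O((k/\epsilon)\log(1/\epsilon))$ points. We prove that the optimal bound is $\Theta(k/\epsilon)$ for every $k\ge3$.

The algorithm runs $p$ processors on an interleaved geometric sequence of thresholds. We show that together they need only $O(kp/\ln(p+1))$ distinct points. The lower bound uses a geometric sequence of target radii, and it applies to randomized algorithms with unlimited auxiliary memory.

We also determine the memory needed as $\epsilon$ reaches zero. For fixed $k\ge3$ and all $0\le\epsilon\le0.4$, it is
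$$\Theta_k\Big(\min\Big\{\frac1\epsilon,\ n^{1-\frac{1}{\lfloor k/2\rfloor+1}}\Big\}\Big).$$
Thus ratio exactly $2$ takes $\Theta(\sqrt n)$ points for three centers, and $\Theta(n^{2/3})$ points for four or five.

## 1. Introduction

The $k$-center problem asks for $k$ representatives of a data set such that every data point is close to one of them. It is a basic model of clustering and data summarization, and it is used to select training examples in active learning [13]. When all the data are available, the algorithms of Gonzalez [7] and of Hochbaum and Shmoys [9] achieve ratio $2$.

Large data sets are often read only once, and then the main cost is the number of points kept in memory. Charikar, Chekuri, Feder and Motwani [3] obtained ratio $8$ with $O(k)$ points by repeatedly doubling a guess of the radius. McCutchen and Khuller [11] and Guha [8] ran many staggered guesses in parallel, and obtained ratio $2+\epsilon$ with $O((k/\epsilon)\log(1/\epsilon))$ points. The same overhead appears in later work on matroid constraints [10], and the same bound is used in recent work on diversity maximization [12]. Metrics of bounded doubling dimension admit other methods [2, 5].

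Guha [8] proved that every ratio below $2$ requires linear space. Above $2$, his lower bound concerns algorithms that must also estimate the radii of their clusters. A deterministic algorithm of this kind needs $\Omega(k^2)$ points when $\epsilon$ is of order $1/k$. These results leave open whether the factor $\log(1/\epsilon)$ is necessary. They also do not determine the memory needed for a fixed $k$ as $\epsilon$ tends to zero.

Fu [6] recently studied staggered guesses as a way to find the iteration budget of a stochastic gradient method. In his framework, processor $j$ uses the value $b^{ip+j}T_0$ at stage $i$, where $b=(p+1)^{1/p}$. The resulting overhead is
$$\alpha_p=\Big(1+\frac1p\Big)(p+1)^{1/p}.$$
This schedule is also known from contract scheduling [1], and it underlies the algorithm of [11]. By testing a schedule against a geometric sequence of targets, Fu shows that every schedule has overhead at least $1+(1-o(1))\ln p/p$. Overhead $1+\epsilon$ therefore takes $\Omega(\epsilon^{-1}\log(1/\epsilon))$ processors, so a better schedule alone cannot remove the logarithm.

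### 1.1 Our Contributions

We determine the optimal memory in the distance oracle model, which is the usual model for general metrics. The table counts stored points for $k\ge3$, with $\kappa=\lfloor k/2\rfloor$.

| Ratio | Previous upper bound | Optimal memory |
|---|---|---|
| below $2$ | $n$ | $\Theta(n)$, by [8] |
| exactly $2$ | $n$ | $\Theta_k(n^{\kappa/(\kappa+1)})$, Theorems 10 and 15 |
| $2+\epsilon$ | $O((k/\epsilon)\log(1/\epsilon))$ [8, 11] | $\Theta(k/\epsilon)$, Corollary 7 and Theorem 14 |

Our first algorithm keeps the schedule above and its ratio $2\alpha_p$, both of which are known. The new part is the memory bound. If every restart scans the old centers in order of arrival, then the processors choose mostly the same points.

Our second algorithm has ratio exactly $2$. We know of no earlier sublinear memory bound for this ratio in general metrics when $k\ge3$.

Both algorithms are deterministic. The matching lower bounds allow any fixed error probability below $1/2$, and they do not ask the algorithm to report a radius. The condition $k\ge3$ is necessary. For $k\le2$, the algorithm of [7] needs only the first point and the point farthest from it.

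### 1.2 Organization of This Paper

Section 2 explains the ideas. Section 3 defines the model and the parallel framework. Sections 4 and 5 prove the upper bounds for ratios $2+\epsilon$ and $2$. Section 6 derives both lower bounds from one construction, and Section 7 lists the remaining questions.

## 2. Overview of Our Method

A processor with threshold $T$ keeps a point if it is farther than $T$ from all of that processor's centers. Finding $k+1$ centers proves that $T$ is too small. A processor whose threshold is too small multiplies it by $p+1$ and thins out its centers. Its covering radius is at most the sum of the thresholds it has used, which plays the role of the cumulative iteration count in [6].

We distinguish two kinds of centers. A point that is farther than $T$ from every earlier point is chosen by all processors with threshold at most $T$, and one copy serves them all. Every other center has an older center nearby. If there are many centers of the second kind, then the packing number of the data drops substantially between $T$ and a constant multiple of $T$. The total drop over all scales is at most $k$. A constant range of scales contains only $O(p/\ln(p+1))$ thresholds, which gives the saving.

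For ratio exactly $2$, we must follow all real thresholds at once. We read the stream in $L$ batches and grow a tree of partial solutions. An exchange argument lets us add two centers for each factor $O(L)$ of branching. This is the source of $\lfloor k/2\rfloor$ in the exponent.

For the lower bounds we use a geometric sequence of targets, as in [6], spaced so that each target needs its own resource. Here the resource is a stored point. The last $k$ points of the stream reveal the target, and by then the algorithm must be prepared for most targets. As in [4, 8], the adversary exploits the fact that distances to discarded points cannot be observed.

## 3. A Parallel Framework for $k$-Center Clustering

This section fixes the model, states the first algorithm, and proves its approximation ratio.

### 3.1 The Streaming Model

A stream is a sequence $P=(x_1,\ldots,x_n)$ of distinct points with a metric $d$. Write $d(x,C)=\min_{c\in C}d(x,c)$, with $d(x,\emptyset)=\infty$. The *cost* of $C$ is $\max_{x\in P}d(x,C)$. Let $\mathrm{OPT}$ be the least cost of a set of at most $k$ points of $P$.

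**Definition 1.** An *$(s,\alpha)$-algorithm with error $\delta$* reads the stream once and obeys the following rules.

1. It holds at most $s$ points at any time, including the point being read. A released point cannot be recovered.
2. It learns about $d$ only by querying the distance between two held points.
3. At the end, it outputs at most $k$ held points. For every fixed stream, their cost is at most $\alpha\cdot\mathrm{OPT}$ with probability at least $1-\delta$.

The definition puts no limit on computation or on other memory. Our algorithms use only $O(s)$ words in total, where a word holds a point or a number.

Fix an optimal solution, and color each point by a nearest center in that solution. A list of points is *rainbow* if its entries have pairwise different colors. The triangle inequality gives the following lemma.

**Lemma 2.** Two points at distance greater than $2\,\mathrm{OPT}$ have different colors. In particular, any $k+1$ points include two at distance at most $2\,\mathrm{OPT}$.

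### 3.2 Parallel Framework

We call stage $i$ of processor $j$ *level* $ip+j$. At any time, $p$ consecutive levels are active, one for each processor.

**Algorithm** Parallel-Center$(k,p)$

Related Parameters:

- $b=(p+1)^{1/p}$ and $\lambda=1+1/p$, so that $\alpha_p=\lambda b$.
- $T_0$ is the least distance among the first $k+1$ points, which are buffered. A shorter stream is returned whole.
- Level $i$ has threshold $T_i=b^iT_0$ and a list $C_i$ of centers in order of arrival.
- The active levels are $\ell,\ldots,\ell+p-1$. A point that belongs to several lists is stored once.

Steps:

1. Set $\ell=0$, and let all active lists be empty.
2. For each point $x$, beginning with the buffered points, do the following.
   - *Insertion.* Append $x$ to every active list $C_i$ with $d(x,C_i)>T_i$.
   - *Promotion.* Repeat this step while some active list has $k+1$ points. Start an empty list $C_{\ell+p}$. Scan $C_\ell$ from oldest to newest, and append $c$ whenever $d(c,C_{\ell+p})>T_{\ell+p}$. Then delete $C_\ell$ and increase $\ell$ by one.
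3. Return $C_\ell$.

**End of Algorithm**

Let $\nu(x)$ be the distance from $x$ to the set of all earlier points. This quantity is used only in the analysis. Lemma 3 records three invariants, of which the last two rely on the scanning order.

**Lemma 3.** After each insertion or promotion, every active level $i$ satisfies the following.

1. $|C_i|\le k+1$, and the points of $C_i$ have pairwise distances greater than $T_i$.
2. Every processed point $y$ is within $\lambda T_i$ of a point of $C_i$ that arrived no later than $y$.
3. Every processed point $x$ with $\nu(x)>T_i$ belongs to $C_i$.

**Proof.** Before an insertion, all lists have at most $k$ points. The insertion rule then preserves all three statements.

Consider a promotion. Statement 1 is immediate. For Statement 2, take $c\in C_\ell$ that arrived no later than $y$ and has $d(y,c)\le\lambda T_\ell$. The scan keeps either $c$ or an older point within $T_{\ell+p}$ of $c$. Since $T_{\ell+p}=(p+1)T_\ell$, the kept point is within
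$$\lambda T_\ell+T_{\ell+p}=\frac{T_{\ell+p}}{p}+T_{\ell+p}=\lambda T_{\ell+p}$$
of $y$. For Statement 3, suppose $\nu(x)>T_{\ell+p}$. Then $x\in C_\ell$. Every point scanned before $x$ is older than $x$, and hence farther than $T_{\ell+p}$ from it. So $x$ is kept. ∎

**Lemma 4.** Parallel-Center terminates and returns at most $k$ points of cost at most $2\alpha_p\,\mathrm{OPT}$.

**Proof.** When level $\ell$ is promoted, some $k+1$ points have pairwise distances greater than $T_\ell$. Lemma 2 gives $T_\ell<2\,\mathrm{OPT}$, so there are finitely many promotions. It also gives $T_0\le2\,\mathrm{OPT}$. The final value of $\ell$ therefore satisfies $T_\ell\le2b\,\mathrm{OPT}$. At that time $|C_\ell|\le k$, and by Lemma 3 the cost is at most $\lambda T_\ell\le2\alpha_p\,\mathrm{OPT}$. ∎

## 4. Upper Bound for Ratio $2+\epsilon$

We now count the distinct points in the active lists. Fix a moment after an insertion or a promotion. Define the *extra centers* of level $i$ by
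$$E_i=\{x\in C_i:\nu(x)\le T_i\}.$$
Let $\mathrm{pack}(r)$ be the largest number of processed points with pairwise distances greater than $r$. Lemma 5 charges the extra centers to a drop in this number.

**Lemma 5.** For every active level $i$,
$$\mathrm{pack}\big((2+4\lambda)T_i\big)\le|C_i|-\frac{|E_i|}{2}.$$

**Proof.** Let $x\in E_i$. Some earlier point $y$ is within $T_i$ of $x$. By Lemma 3, some $c\in C_i$ arrived no later than $y$ and is within $\lambda T_i$ of $y$. Thus $c$ is strictly older than $x$, and $d(x,c)\le(1+\lambda)T_i$. Make $c$ the parent of $x$.

This defines a forest on $C_i$ whose non-root vertices are exactly the points of $E_i$. Split $E_i$ into two classes by the parity of the depth, and remove the larger class. At least $|E_i|/2$ vertices are removed, and the parent of each removed vertex remains.

The remaining centers cover all processed points within distance $\lambda T_i+(1+\lambda)T_i$. Two points covered by the same center are at distance at most $(2+4\lambda)T_i$, which proves the bound. ∎

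Theorem 6 follows by summing this inequality along the geometric sequence.

**Theorem 6.** For all $k,p\ge1$, Parallel-Center is a deterministic $(s,2\alpha_p)$-algorithm with
$$s=k+2+2k\left\lceil\frac{p\ln(6+4/p)}{\ln(p+1)}\right\rceil .$$
It can be implemented in $O(s)$ words.

**Proof.** Let $m=\lceil\log_b(2+4\lambda)\rceil$, which is the ceiling in the statement. Define
$$f(i)=\min\{k+1,\ \mathrm{pack}(T_i)\}.$$
This function is nonincreasing and takes values in $[1,k+1]$. For an active level $i$, Lemma 3 gives $|C_i|\le f(i)$, and Lemma 5 then gives $|E_i|\le2(f(i)-f(i+m))$. Hence
$$\sum_{i=\ell}^{\ell+p-1}|E_i|\le2\sum_{a=0}^{m-1}\big(f(\ell+a)-f(\ell+p+a)\big)\le2mk. \tag{1}$$
A point $x\in C_i\setminus E_i$ has $\nu(x)>T_i\ge T_\ell$, so it belongs to $C_\ell$. The lists therefore contain at most $k+1+2mk$ distinct points. One more place holds the point being read.

For the implementation, store with each point the maximal intervals of active levels whose lists contain it. By Lemma 3, the active levels with $T_i<\nu(x)$ all lie in one interval of $x$. Every other membership is counted in (1). So there are at most $k+1+2mk$ intervals.

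To insert $x$, take each interval of each stored point $c$, and restrict it to the levels with $T_i\ge d(x,c)$. The point $x$ joins exactly the active levels outside these subintervals, which can be found by sorting. A promotion changes $O(k)$ intervals. Both operations use $O(s)$ words. ∎

**Corollary 7.** For $0<\epsilon\le1$, ratio $2+\epsilon$ is achieved deterministically in $O(k/\epsilon)$ words. As $\epsilon\to0$, the number of held points is at most $(4\ln6+o(1))k/\epsilon$.

**Proof.** Take the least $p$ with $\alpha_p\le1+\epsilon/2$. It exists because $\alpha_p\to1$, and $p\ge2$ because $\alpha_1=4$. By minimality,
$$\ln(1+\epsilon/2)<\ln\alpha_{p-1}\le\frac{1+\ln p}{p-1}.$$
Therefore
$$\frac{p}{\ln(p+1)}<\frac{p(1+\ln p)}{(p-1)\ln(p+1)}\cdot\frac1{\ln(1+\epsilon/2)}.$$
The first factor on the right is less than $4$, and it tends to $1$ as $\epsilon\to0$. Apply Theorem 6. ∎

## 5. Upper Bound for Ratio $2$

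In this section $k\ge2$ and $\kappa=\lfloor k/2\rfloor$. The algorithm does not need to know $n$.

Cut the stream into batches $P_1,P_2,\ldots$, where $P_t$ has $t^\kappa$ points and the last batch may be shorter. The algorithm maintains a tree. Each node has a list $R$ of at most $k$ points, with repetitions allowed. It also has a number $U$ that bounds the cost of $R$ on the batches processed so far. We write $R+x$ for the list $R$ with $x$ appended.

**Algorithm** Visit$(\text{node},t)$

Related Parameters:

- The batch $P_t$ is in memory.
- The node was created during batch $t_0\le t$. All variables below belong to the node, and their indices start at $t_0$.
- The number $U_j$ bounds the cost of $R+w_j$.

Steps:

1. Find a point $w_t\in P_t$ farthest from $R$, and let $a_t=d(w_t,R)$.
2. If $|R|=k$, set $U=\max\{U,a_t\}$, discard $w_t$ and $a_t$, and return.
3. Set $U_t=U$, and then set $U=\max\{U,a_t\}$.
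4. For $t_0\le j\le t$, compute $e_j=\max_{x\in P_t}d(x,R+w_j)$.
5. Let $\sigma_t=\max_j\min\{a_j,e_j\}$. For a maximizing $j$, let $w'_t=w_j$, and let $v_t\in P_t$ attain $e_j$. Store $w_t$ and $v_t$.
6. Call $(j,t)$ *relevant* if, for some $\tau\ge0$, the first index with $a_i>\tau$ is $j$ and the first index with $\sigma_i>\tau$ is $t$. If $|R|+2\le k$, create two children for each relevant $(j,t)$. Their lists are $R+w_j+w'_t$ and $R+w_j+v_t$, and both start with the bound $U_j$.
7. Set $U_j=\max\{U_j,e_j\}$ for $t_0\le j\le t$.
8. Call Visit$(\cdot,t)$ on all children, including the new ones.

**End of Algorithm**

The algorithm Batch-Center starts with a root that has $R=(x_1)$ and $U=0$. It visits the root once per batch, and then releases the batch except for the stored points. At the end, it returns the list with the smallest bound among all lists $R$ and $R+w_j$ in the tree.

Lemma 8 gives the approximation ratio, and Lemma 9 limits the size of the tree.

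**Lemma 8.** Batch-Center returns at most $k$ points of cost at most $2\,\mathrm{OPT}$.

**Proof.** A list created during batch $t$ inherits its bound for the earlier batches from a sublist. The bound is then updated on batch $t$ and on every later batch. So all final bounds are valid, and it suffices to find one that is at most $\tau=2\,\mathrm{OPT}$.

Call a node *good* if its list is rainbow and its starting bound is at most $\tau$. The root is good. Take a deepest good node. If all of its numbers $a_i$ are at most $\tau$, then its final $U$ is at most $\tau$, and we are done.

Otherwise, let $j$ be the first index with $a_j>\tau$. By Lemma 2, $R+w_j$ is rainbow, so $|R|<k$. The number $U_j$ starts at a value at most $\tau$. In any batch $i\ge j$ with $\sigma_i\le\tau$, we have $\min\{a_j,e_j\}\le\tau$, and hence $e_j\le\tau$. If this holds in all batches $i\ge j$, then the final $U_j$ is at most $\tau$, and again we are done.

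In the remaining case, let $t$ be the first index with $\sigma_t>\tau$. Then $t\ge j$, the pair $(j,t)$ is relevant, and $U_j\le\tau$ at Step 6 of batch $t$. We have $d(w'_t,R)>\tau$ and $d(v_t,R+w'_t)>\tau$. So $R+w'_t+v_t$ is rainbow, and $|R|+2\le k$.

The points $w'_t$ and $v_t$ have two different colors that do not occur in $R$. At least one of these colors differs from that of $w_j$. One of the two children created for $(j,t)$ is therefore good, which contradicts the choice of the node. ∎

**Lemma 9.** During the first $L$ batches, the tree stores at most $(4L)^\kappa$ points and uses $O((4L)^\kappa)$ words.

**Proof.** Both first indices in Step 6 are nondecreasing in $\tau$. The relevant pairs of a node thus form a chain in $\{1,\ldots,L\}^2$, and there are fewer than $2L$ of them. So there are at most $(4L)^i$ nodes at depth $i$.

A node at depth $i$ has $|R|=2i+1$. It stores new points only if $2i+1<k$, that is, if $i\le\kappa-1$. In that case it stores at most $2L$ points. Including $x_1$, the total is at most
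$$1+2L\sum_{i=0}^{\kappa-1}(4L)^i\le1+\tfrac23(4L)^\kappa\le(4L)^\kappa .$$
Each of these nodes keeps $O(L)$ numbers. Every other node needs only its bound and pointers to its parent and two points. ∎

**Theorem 10.** For fixed $k\ge2$, Batch-Center achieves ratio $2$ deterministically with $O_k(n^{\kappa/(\kappa+1)})$ points and words.

**Proof.** If there are $L$ batches, then
$$n\ge\sum_{t<L}t^\kappa\ge\frac{(L-1)^{\kappa+1}}{\kappa+1},$$
so $L\le3n^{1/(\kappa+1)}$. A batch has at most $L^\kappa$ points. The theorem follows from Lemmas 8 and 9. ∎

## 6. Lower Bounds for Arbitrary Algorithms

Throughout this section $k\ge3$. We first give conditions under which an algorithm must hold points from prescribed parts of the stream. We then meet these conditions in two ways.

### 6.1 A Construction with Geometric Targets

For an integer $Q\ge1$, define
$$\beta=(3/2)^{1/(2Q)},\qquad \rho_q=\beta^{2(q-1)}\quad(q=1,\ldots,Q).$$
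We call $q$ a *target*. Note that $1\le\rho_q$ and $2\beta^2\rho_q\le3$.

**Definition 11.** Let $1\le g\le k-2$, $L\ge1$ and $N\ge k$. A *layout* is a sequence of $gL+1$ *rounds* of $N$ points each. The first round is the *root*, and the others form $g$ *phases* of $L$ consecutive rounds. Each round is partitioned into *blocks*, and the root is a single block. A symmetric table assigns $D(X,Y)\in[2,3]$ to each pair of blocks, with $D(X,X)=2$.

For each target $q$, the layout specifies two partitions of the set of blocks,
$$K_0,K_1,\ldots,K_{k-1}\qquad\text{and}\qquad K_0,K'_1,\ldots,K'_{k-2}.$$
They share the part $K_0$, and parts may be empty. The layout also specifies *marked blocks* $B_0,\ldots,B_g$ for $q$, where $B_0$ is the root and $B_t$ lies in phase $t$. The following conditions must hold.

- **(i)** $D\le2\rho_q$ within each part of either partition.
- **(ii)** For $0\le t\le g$, we have $B_t\in K_t$, and all other blocks of $K_t$ lie in later rounds than $B_t$.
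- **(iii)** Let $0\le t\le g$, and let $X$ be one of $B_0,\ldots,B_{t-1}$ or a block of some $K_u$ with $u>g$. Then $X$ lies in a later round than $B_t$, or $D(X,B_t)\ge2\beta^2\rho_q$.
- **(iv)** For $1\le t\le g$, if $q$ is chosen uniformly and $h$ is chosen uniformly from $B_t$, then $h$ is uniform on phase $t$.

We identify a part with the set of its points. Lemma 12 will verify the triangle inequality in all of our instances.

**Lemma 12.** Suppose that a symmetric function $d$ takes values in $[1,3]$ on pairs of distinct points, and that the pairs with $d<2$ form vertex-disjoint stars. Suppose also that in each star all edges have a common length $\mu$, and any two leaves are at distance at most $2\mu$. Then $d$ is a metric.

**Proof.** In a triangle that violates the inequality, two sides have sum less than $3$. Each is then shorter than $2$, so they are edges of one star. The third side joins two leaves of that star and has length at most their sum, a contradiction. ∎

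Lemma 13 is the main step. Its proof builds two metrics that the algorithm is unlikely to distinguish. The first forces one center into each part, and the second forces those centers into the marked blocks.

**Lemma 13.** Consider a layout and a nonempty set $I\subseteq\{1,\ldots,g\}$ such that the $|I|Q$ marked blocks $B_t$, over all $t\in I$ and all targets, are distinct. Let $0\le\epsilon\le0.4/Q$. Every $(s,2+\epsilon)$-algorithm with error $\delta$ for streams of length $(gL+1)N+k$ satisfies
$$\frac{s}{|I|Q}+\frac{2ks}{N}\ge1-2\delta .$$

**Proof.** Since $\beta\ge1+\ln(3/2)/(2Q)>1+0.2/Q$, we have $2+\epsilon<2\beta$.

Choose $q$ uniformly, and write $\rho=\rho_q$. The stream consists of the layout followed by a last round of $k$ points $y_0,\ldots,y_{k-1}$.

*The reference metric $d_0$.* Distinct layout points have the distance that $D$ assigns to their blocks. Set $d_0(y_0,x)=\rho$ for $x\in K_0$. For $i\ge1$, set $d_0(y_i,x)=2$ for $x\in K_i$. All other distances that involve some $y_i$ are $2\beta\rho$. By Lemma 12, $d_0$ is a metric.

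Choose distinct points $z_1,\ldots,z_{k-1}$ uniformly from the root, and put $h_0=z_{k-1}$. For $1\le t\le g$, choose $h_t$ uniformly from $B_t$. We call all these points *secret*.

*The metric $d_1$.* Start from $d_0$. For $1\le i\le k-1$, place $z_i$ at distance $\rho$ from all points of $K_i\cup\{y_i\}$, and at distance $3$ from all other points outside the root.

The pairs at distance below $2$ now form $k$ disjoint stars with centers $y_0,z_1,\ldots,z_{k-1}$, and these stars contain every point. By (i) and Lemma 12, $d_1$ is a metric with $\mathrm{OPT}\le\rho$.

*The metric $d_2$.* Start again from $d_0$. Set the distance from each secret point to every point of a later round to $3$, with the following exceptions.

- For $1\le i\le k-2$, the point $z_i$ is at distance $\beta\rho$ from the non-secret points of $K'_i$.
- The point $z_1$ is also at distance $\beta\rho$ from $y_1,\ldots,y_{k-1}$.
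- $d_2(h_0,h_t)=1$ for $t\ge1$, and $d_2(h_t,h_u)=2$ for $1\le t<u$.

Here $z_1\ne h_0$ because $k\ge3$. The pairs at distance below $2$ form disjoint stars with centers $y_0,z_1,\ldots,z_{k-2},h_0$, some possibly without leaves. These stars contain every point. The condition on leaves in Lemma 12 follows from (i), from $d_0(y_i,\cdot)\le2\beta\rho$, and from the last exception. Hence $d_2$ is a metric with $\mathrm{OPT}\le\beta\rho$.

*The three runs usually coincide.* Run the algorithm on $d_0,d_1,d_2$ with the same random bits. Let $\mathcal G$ be the event that, in the run on $d_0$, each secret point is released before the round after its own begins.

Until $y_0$ arrives, that run is independent of $q$ and of the secret points. At most $s$ of the $N$ points of any round are held when the next round begins. By (iv), each secret point therefore violates $\mathcal G$ with probability at most $s/N$. There are at most $2k$ secret points, so $\Pr(\mathcal G)\ge1-2ks/N$.

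The metrics differ only between a secret point and a point of a later round. On $\mathcal G$, no such distance is queried. The three runs then have the same output $C$, which contains no secret point. By a union bound, with probability at least
$$1-2\delta-\frac{2ks}{N}, \tag{2}$$
the event $\mathcal G$ holds and $C$ has ratio at most $2+\epsilon$ under both $d_1$ and $d_2$. Assume that this happens.

*The output meets every marked block.* Under $d_1$, the cost of $C$ is less than $2\beta\rho$. To cover $y_i$, the set $C$ must contain a point $c_i\in K_i\cup\{y_i\}$. These $k$ sets are disjoint, so $C=\{c_0,\ldots,c_{k-1}\}$.

We prove that $c_t\in B_t$ by induction on $t=0,\ldots,g$. Under $d_2$, the cost of $C$ is less than $2\beta^2\rho\le3$. So some $c_u$ has $d_2(h_t,c_u)<2\beta^2\rho$. This $c_u$ cannot lie in a later round than $h_t$, and therefore its distance to $h_t$ is given by $D$.

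- Condition (iii) excludes $u>g$.
- Condition (ii) excludes $t<u\le g$, because then all of $K_u$ comes after phase $t$.
- If $u<t$, then $c_u\in B_u$ by induction, and (iii) excludes this case too.

Thus $u=t$, and (ii) gives $c_t\in B_t$.

*Counting.* Let $S$ be the set of layout points held when $y_0$ arrives in the run on $d_0$. It is independent of $q$, and it contains all layout points of the output. With probability at least (2), it therefore meets $B_t$ for every $t\in I$. These blocks are disjoint over all targets, so a fixed $S$ has this property for at most $s/|I|$ of the $Q$ targets. Hence (2) is at most $s/(|I|Q)$. ∎

### 6.2 The Case for Long Streams

In the first layout, each target has $k-2$ marked blocks of its own. Theorem 14 matches Corollary 7 up to a constant factor that depends only on $\delta$.

**Theorem 14.** Let $k\ge3$, $0<\epsilon\le0.4$ and $\delta<1/2$. Every $(s,2+\epsilon)$-algorithm with error $\delta$ has
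$$s\ge(1-2\delta)(k-2)\left\lfloor\frac{0.4}{\epsilon}\right\rfloor .$$

**Proof.** Take $g=k-2$ and $L=Q=\lfloor0.4/\epsilon\rfloor$. Round $j$ of phase $t$ is a single block $X_{t,j}$, and the root is $X_{0,0}$. Define
$$D(X_{t,j},X_{t',j'})=\begin{cases}2&\text{if }t=t',\\ 2\beta^{2\max\{j,j'\}}&\text{if }t\ne t'.\end{cases}$$
For target $q$, let $K_0$ consist of all blocks with $j<q$, and let $K_{k-1}$ be empty. For $1\le t\le g$, set
$$K_t=K'_t=\{X_{t,j}:j\ge q\},\qquad B_t=X_{t,q}.$$
Within $K_0$ we have $D\le2\beta^{2(q-1)}=2\rho_q$, and within the other parts $D=2$. This proves (i). Two different marked blocks have $D=2\beta^{2q}=2\beta^2\rho_q$, which proves (iii). Conditions (ii) and (iv) hold by construction.

Apply Lemma 13 with $I=\{1,\ldots,g\}$, and let $N\to\infty$. ∎

### 6.3 The Case for Streams of Bounded Length

To match Theorem 10, we need many more targets than rounds. The second layout fits $L^\kappa$ targets into $\kappa L+1$ rounds.

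**Theorem 15.** Let $k\ge3$, $\kappa=\lfloor k/2\rfloor$ and $\epsilon\ge0$. Suppose that an integer $L\ge1$ satisfies $\epsilon L^\kappa\le0.4$ and $k^2L^{\kappa+1}\le n$. Every $(s,2+\epsilon)$-algorithm with error $\delta$ for streams of length at most $n$ has
$$s\ge\frac{1-2\delta}{3}L^\kappa .$$

**Proof.** Take $g=\kappa$, $Q=L^g$ and $N=kQ$. Then $g\le k-2$, and the stream length in Lemma 13 is at most $k(g+2)L^{g+1}\le n$.

The blocks are the vertices of the complete ordered $L$-ary tree of depth $g$. Its root is the root block. A vertex at depth $t\ge1$ that is the $j$-th child of its parent has $N/L^{t-1}$ points and lies in round $j$ of phase $t$. Each round then has $N$ points.

Number the leaves $1,\ldots,Q$ from left to right. Let $r(X)$ be the largest number of a leaf in the subtree of $X$. Say that $Y$ *dominates* $X$ if $Y$ is a proper ancestor of $X$, or a right sibling of a proper ancestor of $X$. Here a right sibling is any later child of the same parent. Define
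$$D(X,Y)=D(Y,X)=2\beta^{2r(X)}\quad\text{if $Y$ dominates $X$},$$
and let $D=2$ for all other pairs.

For target $q$, let $B_0,\ldots,B_g$ be the path from the root to leaf $q$. Call $X$ *live* if $r(X)\ge q$. The live vertices at depth $t$ are $B_t$ and the vertices to its right. We use the following consequence of the definition of $D$.

> (∗) If $Y$ dominates a live vertex $X$, then $D(X,Y)\ge2\beta^2\rho_q$. Every other pair has $D\le2\rho_q$.

Let $K_0$ consist of the root and all vertices that are not live. The other parts of the first partition are as follows.

- For $1\le t<g$, the part $K_t$ consists of $B_t$ and the vertices at depth $t+1$ whose parents lie to the right of $B_t$.
- The part $K_g$ consists of $B_g$ and its right siblings.
- For $1\le t<g$, the part $K_{g+t}$ consists of the right siblings of $B_t$.

A live vertex at depth $t\ge1$ is either $B_t$, a right sibling of $B_t$, or a child of a vertex to the right of $B_{t-1}$. So these $2g\le k$ parts partition the blocks. For the second partition, let $K'_t$ consist of the live vertices at depth $t$, for $1\le t\le g$. All unused parts of either partition are empty.

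We check the four conditions.

(i) In $K_0$, the only live vertex is the root, which nothing dominates. For $1\le t<g$, the vertex $B_t$ does not dominate a vertex whose parent lies to its right. All remaining pairs within a part have equal depth. Now apply (∗).

(ii) The root precedes all other blocks. For $1\le t<g$, the other blocks of $K_t$ lie in phase $t+1$. The right siblings of $B_g$ lie in later rounds than $B_g$.

(iii) For $u<t$, the vertex $B_u$ and its right siblings dominate the live vertex $B_t$, so (∗) applies. For $u\ge t$, the right siblings of $B_u$ lie in later rounds than $B_t$.

(iv) A uniform leaf has a uniform ancestor at depth $t$, and all blocks at that depth have equal size.

Different targets have different leaves $B_g$. Lemma 13 with $I=\{g\}$ gives $3s/Q\ge1-2\delta$. ∎

Combining the results gives the optimal memory for fixed $k$. We read $1/0$ as $\infty$.

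**Corollary 16.** Fix $k\ge3$ and $0\le\delta<1/2$. For $0\le\epsilon\le0.4$, the least $s$ for which an $(s,2+\epsilon)$-algorithm with error $\delta$ exists for streams of length at most $n$ is
$$\Theta\Big(\min\Big\{\frac1\epsilon,\ n^{\kappa/(\kappa+1)}\Big\}\Big).$$
The constants depend only on $k$ and $\delta$.

**Proof.** For the upper bound, use the better of Corollary 7 and Theorem 10. For the lower bound, take the largest $L$ allowed in Theorem 15. If no $L\ge1$ is allowed, then the displayed minimum is $O_k(1)$, and $s\ge1$ suffices. ∎

## 7. Conclusions and Future Developments

An interleaved geometric schedule needs order $\epsilon^{-1}\log(1/\epsilon)$ processors to reach overhead $1+\epsilon$. For $k$-center clustering, these processors can share $O(k/\epsilon)$ points, and for $k\ge3$ no algorithm does asymptotically better. At ratio exactly $2$, the optimal memory for fixed $k\ge3$ is polynomial in $n$, with exponent $1-1/(\lfloor k/2\rfloor+1)$.

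Three questions remain. First, for large $k$ and small $\epsilon$, our deterministic bounds place the constant in front of $k/\epsilon$ between $0.4$ and $4\ln6\approx7.17$. Its exact value is unknown. Second, Corollary 16 treats $k$ as fixed, so it does not determine the memory for ratio $2$ when $k$ grows with $n$. Third, our lower bounds concern general metrics given by a distance oracle. They do not apply to algorithms that use coordinates in a particular space, where different bounds may hold.

## References

[1] D. Bernstein, T. Perkins, S. Zilberstein and L. Finkelstein. Scheduling contract algorithms on multiple processors. *AAAI*, 2002.

[2] M. Ceccarello, A. Pietracaprina and G. Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. arXiv:1802.09205.

[3] M. Charikar, C. Chekuri, T. Feder and R. Motwani. Incremental clustering and dynamic information retrieval. *STOC*, 1997.

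[4] V. Cohen-Addad, C. Schwiegelshohn and C. Sohler. Diameter and $k$-center in sliding windows. *ICALP*, 2016.

[5] M. de Berg, L. Biabani and M. Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811.

[6] B. Fu. Adaptivity via a parallel architecture for stochastic gradient methods. arXiv:2607.28902.

[7] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38, 1985.

[8] S. Guha. Tight results for clustering and summarizing data streams. *ICDT*, 2009.

[9] D. Hochbaum and D. Shmoys. A best possible heuristic for the $k$-center problem. *Mathematics of Operations Research* 10, 1985.

[10] S. Kale. Small space stream summary for matroid center. arXiv:1810.06267.

[11] R. McCutchen and S. Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. *APPROX*, 2008.

[12] A. Pietracaprina, G. Pucci and S. Zanon. Streaming algorithms for robust max-min diversification. arXiv:2610.01456.

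[13] O. Sener and S. Savarese. Active learning for convolutional neural networks: a core-set approach. *ICLR*, 2018.
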